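# A Majorization Second Law for the Transient Cost of Information Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Processing Second Law bounds the rate at which a ratchet releases heat as it converts one pattern into another. A further, transient cost is known to depend on how the ratchet is built. How much of it can no design avoid? We consider any ratchet that starts uncorrelated with a stationary input and writes a stationary output. Its first $t$ steps cost at least the sum of the $t$ largest differences between the two patterns' finite-length entropy rates, where cost includes the heat needed to restore the memory. The total transient is therefore at least the area by which the input's entropy-convergence curve exceeds the output's. With quasistatic control this law is attained at every $t$ in two settings. If both patterns are linear over a finite field, it is attained exactly on a single tape. If either pattern is Markov, it is attained per track, with vanishing error, on many parallel tracks. For arbitrary patterns with finite excess entropies $\mathbf E$ and $\mathbf E'$, the least transient per track tends to $\max(\mathbf E-\mathbf E',0)$ as the number of symbols processed per step grows. At one symbol per step, block entropies do not always determine the optimum.

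---

***Introduction.*** A tape of symbols can stand beside heat and work reservoirs as a thermodynamic resource [1, 2]. The standard device for using it is a *ratchet*: a finite memory that visits the cells in order and rewrites each while in contact with a heat bath. When a ratchet turns one stationary pattern into another, its long-run heat per symbol is at least the drop in Shannon entropy rate. This is the Information Processing Second Law (IPSL) [3].

A rate says nothing about the cost of getting started. Boyd, Mandal, Riechers, and Crutchfield [4] isolated that cost and expressed it through the correlations between ratchet and tape; see Eq. (6) below. Their expression depends on the ratchet's construction. They minimized it for inputs of independent, identically distributed (IID) symbols, where retrodictive generators make it vanish.

Structured inputs pose a harder design problem, because a device that acts on one cell at a time dissipates the correlations it fails to track [5–7]. To work at the IPSL rate, an extractor should predict its input and a generator should retrodict its output [6]; cf. [8, 9]. Placing one after the other gives a converter whose start-up cost is the input's entire excess entropy. Earlier lower bounds valid for every design compare the entropies of whole blocks of input and output [3, 10–12], and they can be far smaller.

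This Letter first derives a design-independent law for the cost of the first $t$ steps; see Eq. (3). It holds for all stationary input and output patterns. It contains the IPSL and the block-entropy bound, and it can exceed both by an arbitrarily large amount. The Letter then constructs quasistatic ratchets that meet the law at all times. For linear patterns they are exact and use a single tape. When either pattern is Markov they use many parallel tracks and make vanishing errors. Both constructions conceal what the ratchet knows about its input behind what it knows about its output, so that the two costs cancel. Finally, we bound the gap for arbitrary patterns, Eq. (9), and show that it is sometimes positive.

***Ratchets and Their Costs.*** A *pattern* is a stationary process over a finite alphabet. At step $s=0,1,\ldots$ the ratchet applies a stochastic map, with fresh noise, to its state $X_s$ and the input symbol $Y_s$. This yields its next state $X_{s+1}$ and the output symbol $Y'_s$. State sets are finite, and the map may depend on $s$. We write $Y_{a:b}=Y_a\cdots Y_{b-1}$ and $x^+=\max(x,0)$. Information is in bits and heat is in units of $k_{\rm B}T\ln 2$.

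The only physical assumption is Landauer's bound for each step:
$$
\langle Q_{s\to s+1}\rangle\ \ge\ \mathrm H[X_s,Y_s]-\mathrm H[X_{s+1},Y'_s]. \tag{1}
$$
For any stochastic map and any known initial distribution, quasistatic control attains equality [6, App. A]. We call a ratchet operated in this way *ideal*. All ratchets constructed below are ideal.

A ratchet can postpone heat by filling its memory with entropy. We therefore include the cost of restoring the memory once it is detached from the tape. The *cost* of the first $t$ steps is
$$
Q_t\equiv\langle Q_{0\to t}\rangle+\mathrm H[X_t]-\mathrm H[X_0]\ \ge\ \sum_{s<t}c_s,
\qquad c_s\equiv\mathrm H[Y_s|X_s]-\mathrm H[Y'_s|X_{s+1}], \tag{2}
$$
with equality for ideal ratchets. When the state entropy is constant, as in Ref. [4], $Q_t$ is just the heat.

The input's length-$L$ entropy rate is $h_\mu(L)=\mathrm H[Y_{0:L}]-\mathrm H[Y_{0:L-1}]$. It decreases to the entropy rate $h_\mu$. The *entropy-convergence curve* is $e_L=h_\mu(L)-h_\mu$, and its area $\mathbf E=\sum_{L\ge1}e_L$ is the excess entropy [13]. Primes mark the same quantities for the output. Set
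$$
\Delta_L=h_\mu(L)-h'_\mu(L),\qquad \Delta_\infty=h_\mu-h'_\mu .
$$
Thus $\Delta_\infty$ is the IPSL rate, and $\Delta_L$ is the rate one would infer from words of length $L$.

***Majorization Second Law.*** The central result is that a ratchet must pay each $\Delta_L$ once, and must pay the largest first.

**Theorem 1.** *Suppose a ratchet's input $Y_{0:\infty}$ and output $Y'_{0:\infty}$ are both stationary. For every set $S$ of $t$ distinct positive integers,*
$$
Q_t+\mathrm I[X_0;Y_{0:\infty}]\ \ge\ \sum_{L\in S}\Delta_L. \tag{3}
$$

(This and the later results are proved in the Supplementary Materials.)

Let the ratchet start uncorrelated with its tape. Since $\Delta_L\to\Delta_\infty$, optimizing over $S$ gives
$$
Q_t\ \ge\ \Lambda_t\equiv t\Delta_\infty+\big[\text{sum of the $t$ largest values of }(e_L-e'_L)^+\big]. \tag{4}
$$
In particular,
$$
\liminf_{t\to\infty}\,(Q_t-t\Delta_\infty)\ \ge\ \mathcal A\equiv\sum_{L\ge1}(e_L-e'_L)^+ . \tag{5}
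$$
Structure consumed at one length can be offset only by structure produced at that same length.

Equation (3) has the form of Lidskii's majorization inequality for the eigenvalues of a difference of Hermitian matrices [14]. Its proof uses only Eq. (1) and data processing. It therefore also holds, with von Neumann entropies, for finite-dimensional quantum memories and cells.

Taking all lengths in $S$ large recovers the IPSL. Taking $S=\{1,\ldots,t\}$ recovers the block bound $\mathrm H[Y_{0:t}]-\mathrm H[Y'_{0:t}]$. The law's strength comes from sets with gaps.

For example, build each pattern from independent binary components, each a uniformly random word repeated periodically. Give the input two components of each period $2,4,\ldots,2m-2$ and one of period $2m$. Give the output two of each period $1,3,\ldots,2m-1$. Then $\Delta_L=(-1)^L$ for $L\le 2m$, and $\Delta_L=0$ afterward. The patterns have equal entropy rates and equal excess entropies, and the block bound is never positive. Yet $\Lambda_t=\min(t,m)$.

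The law also constrains the transient cost of Ref. [4]. That cost is defined for a ratchet in a *steady state*, meaning that its map is fixed and $(X_s,Y_s,Y'_s)$ is jointly stationary:
$$
Q^{\rm tran}=-\mathbf E'+\mathrm I[\overleftarrow Y';\overrightarrow Y]+\mathrm I[X_0;\overleftarrow Y',\overrightarrow Y]. \tag{6}
$$
Here $\overleftarrow Y'$ is the output past and $\overrightarrow Y$ is the input future.

**Corollary.** *If a steady-state ratchet releases heat $q$ per step and $\mathbf E'<\infty$, then*
$$
Q^{\rm tran}\ \ge\ \mathrm I[X_0;\overrightarrow Y]\ \ge\ \sum_{L\ge1}(\Delta_L-q)^+ . \tag{7}
$$
*The first inequality is an equality when $q=\Delta_\infty$.*

So a converter running at the IPSL rate must hold at least $\mathcal A$ bits about its future input, and it needs at least $2^{\mathcal A}$ states. For IID input $\mathcal A=0$, in agreement with the retrodictive generators of Ref. [4].

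***Converting Linear Patterns.*** Suppose the input repeats one random bit $a$ and the output must repeat an independent bit $b$. A predictor followed by a retrodictor stores both bits, and has transient cost one. It is enough, however, to store $a\oplus b$, since each input cell supplies $a$ again. That memory is independent of the input, and the transient cost is zero.

This masking works across many lengths at once. Call a pattern *linear* if it is uniformly distributed on a closed, shift-invariant subspace of $(\mathbb F^k)^{\mathbb Z}$, for a finite field $\mathbb F$. Examples are convolutional codewords, shift-register sequences with a uniform seed, and the periodic patterns above.

**Theorem 2.** *For any two linear patterns over the same finite field, there is an ideal finite-state ratchet that starts uncorrelated with its tape, converts the first pattern exactly into the second, and has $Q_t=\Lambda_t$ for every $t$. Its map is fixed after finitely many steps. Among steady-state ratchets performing this conversion with $q=\Delta_\infty$, the least value of $Q^{\rm tran}$ is $\mathcal A$.*

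Any two nonincreasing sequences of nonnegative integers occur as $h_\mu(L)$ and $h'_\mu(L)$ for binary linear patterns: combine IID and periodic components. For all such curves, then, Eq. (4) is the best possible bound in terms of block entropies.

Prediction can also be entirely unnecessary. If $e_L\le e'_L$ for all $L$, the ratchet of Theorem 2 writes an output independent of its input, runs at the IPSL rate, and at each moment holds no information about the input.

***Converting General Patterns.*** Noisy patterns need not have exact relations to use as masks. A substitute appears in the thermodynamic limit, where each cell holds $n$ *tracks* carrying independent copies of the pattern.

The ratchet stores its state at a random position in a list of independent decoy states, and then forgets the position. The next input symbol identifies the true entry, so the computation proceeds as before. The last output symbol identifies it too, so forgetting the position destroys almost no correlation. The idea adapts random coding, as used in secret-key agreement [15] and position-based decoding [16].

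**Theorem 3.** *Consider any ideal ratchet that starts uncorrelated with its input and has costs $Q_t$. Fix a horizon $N$. There are ideal $n$-track ratchets, also initially uncorrelated with their input, whose joint input-output distribution over $N$ steps approaches that of $n$ independent copies in total variation. For $1\le t\le N$, their costs satisfy*
$$
\lim_{n\to\infty}\frac{Q^{(n)}_t}{n}=Q_t-\min\big\{\mathrm I[X_t;Y_t],\ \mathrm I[X_t;Y'_{t-1}]\big\}. \tag{8}
$$

To optimize over designs, let $Q_t^*$ be the least cost per track of a given conversion. Precisely, it is the infimum of numbers $c$ with the following property. For every $N\ge t$ and $\epsilon>0$, some initially uncorrelated ratchet on some number $n$ of tracks has $Q_t\le n(c+\epsilon)$, and its first $N$ outputs are within $\epsilon$ of the target in total variation. The least total transient is $\mathcal T=\sup_{t\ge0}(Q^*_t-t\Delta_\infty)$.

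A ratchet of *stride* $W$ processes $W$ cells per step [5]. Let $\mathcal T_W$ denote $\mathcal T$ for the patterns regrouped into blocks of length $W$.

**Theorem 4.** *For any two patterns,*
$$
\Lambda_t\ \le\ Q^*_t\ \le\ \Lambda_t+\sum_{L=2}^{t+1}\min(e_L,e'_L). \tag{9}
$$
*The same ratchets give the upper bound for all $t$ up to the horizon. If either pattern is first-order Markov, then $Q_t^*=\Lambda_t$ for every $t$, and $\mathcal T=\mathcal A$. If $\mathbf E$ and $\mathbf E'$ are finite, then*
$$
\lim_{W\to\infty}\mathcal T_W=(\mathbf E-\mathbf E')^+ . \tag{10}
$$

For a Markov output and any input, $\mathcal T=\mathbf E-\min(e_1,\mathbf E')$. However structured that output is, the input's longer-range structure must be paid for in full. At large stride all lengths merge. Excess entropy then governs the transient, much as entropy rate governs the steady heat.

Theorem 3 preserves the whole joint distribution, so it also applies to prescribed computations. Take any steady-state ratchet on a first-order Markov input, whose state depends on the input future only through the input past. If its ideal heat per step is $q$, the same transduction can be performed on many tracks, with vanishing error, at cost per track
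$$
tq+(\Delta_1-q)^+,\qquad t\ge1. \tag{11}
$$
For $q=\Delta_\infty$ this is $\Lambda_t$. Among such transductions, the least transient depends only on the two patterns and not on the computation relating them.

Equality in Eq. (4) cannot be extended to all pairs of patterns.

**Proposition.** *There are two patterns with identical block entropies, so that $\Lambda_t=0$, for which $Q_1^*\ge\frac12$.*

Leaving a pattern unchanged costs nothing. Hence no formula in block entropies alone gives the optimum for every pair at stride one. We have not determined that optimum beyond Eq. (9).

In summary, converting one stationary pattern into another obeys a finite-time Second Law, obtained by sorting the finite-length entropy-rate differences. With quasistatic control it gives the exact least cost at every time for linear patterns and, in the many-track limit, whenever either pattern is Markov. The decoy ratchets have very large memories, and we make no attainability claim for autonomous devices.

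***Supplementary Materials:*** Proofs of all results.

---

# Supplementary Materials

## Origin of the Majorization Law

Let $Z$ be any collection of cells other than cell $s$. Step $s$ does not touch them, so data processing gives $\mathrm H[Z|X_{s+1},Y'_s]\ge\mathrm H[Z|X_s,Y_s]$. Hence
$$
c_s\ \ge\ \mathrm H[Y_s,Z|X_s]-\mathrm H[Y'_s,Z|X_{s+1}]. \tag{S1}
$$
Fix $L\ge1$, and put $v=s+L$ and $Z=Y_{s+1:v}$. Write $J_s(v)=\mathrm I[X_s;Y_{s:v}]$. The two terms in Eq. (S1) are
$$
\begin{aligned}
\mathrm H[Y_s,Z|X_s]&=\mathrm H[Y_{0:L}]-J_s(v),\\
\mathrm H[Y'_s,Z|X_{s+1}]&=\mathrm H[Y_{0:L-1}]-J_{s+1}(v)+\mathrm H[Y'_s|X_{s+1},Z].
\end{aligned}
$$
The outputs $Y'_{s+1:v}$ are produced from $(X_{s+1},Z)$ and fresh noise. Therefore
$$
\mathrm H[Y'_s|X_{s+1},Z]\le\mathrm H[Y'_s|Y'_{s+1:v}]=h'_\mu(L).
$$
Combining these relations gives
$$
c_s\ \ge\ \Delta_L-J_s(s+L)+J_{s+1}(s+L). \tag{S2}
$$

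List $S$ in decreasing order, $L_0>L_1>\cdots>L_{t-1}$, and use length $L_s$ at step $s$. Because the lengths are distinct, the endpoints $v_s=s+L_s$ are nonincreasing. Thus $J_{s+1}(v_s)\ge J_{s+1}(v_{s+1})$, and summing Eq. (S2) yields
$$
\sum_{s<t}c_s\ \ge\ \sum_{L\in S}\Delta_L-J_0(v_0)+J_t(v_{t-1}).
$$
The last term is nonnegative and $J_0(v_0)\le\mathrm I[X_0;Y_{0:\infty}]$. This proves Theorem 1.

The argument uses only the block entropies of the first $\max S$ outputs. Suppose the first $N\ge\max S$ outputs on $n$ tracks are within $\epsilon\le\frac12$ of the target. Their block entropies then differ from the target's by at most $n\epsilon N\log_2|\mathcal Y|+\mathrm H_2(\epsilon)$, where $\mathcal Y$ is the alphabet and $\mathrm H_2$ is the binary entropy. Dividing by $n$ and letting $\epsilon\to0$ proves $Q_t^*\ge\Lambda_t$.

## Steady-State Ratchets

In a steady state $Q_t=tq$. Apply Eq. (3) to finite subsets of $\{L:\Delta_L>q\}$ to obtain the second inequality of Eq. (7).

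The chain rule turns Eq. (6) into
$$
Q^{\rm tran}=\mathrm I[X_0;\overrightarrow Y]+\big(\mathrm I[\overleftarrow Y';X_0,\overrightarrow Y]-\mathbf E'\big).
$$
The output future is produced from $(X_0,\overrightarrow Y)$, and $\mathbf E'=\mathrm I[\overleftarrow Y';\overrightarrow Y']$. So the bracket is nonnegative, which proves the first inequality.

Now let $q=\Delta_\infty$. Sum Eq. (S1) over $s<t$ with $Z=(Y'_{0:s},Y_{s+1:v})$:
$$
tq\ \ge\ \mathrm H[Y_{0:v}|X_0]-\mathrm H[Y_{t:v}|X_t]-\mathrm H[Y'_{0:t}|X_t,Y_{t:v}].
$$
As $v\to\infty$, $J_0(v)$ and $J_t(v)$ have the same finite limit. The difference of the first two entropies therefore tends to $th_\mu$, and
$$
\mathrm H[Y'_{0:t}|X_t,Y_{t:\infty}]\ \ge\ th'_\mu=\mathrm H[Y'_{0:t}|Y'_{t:\infty}].
$$
Hence $\mathrm I[Y'_{0:t};X_t,Y_{t:\infty}]\le\mathbf E'$ for all $t$. The bracket vanishes, completing the Corollary.

## Optimal Ratchets for Linear Patterns

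In this section entropies are in units of $\log_2|\mathbb F|$.

*Checks.* We first recall the standard minimal-basis description of a linear pattern [17]. The finitely supported linear functionals that vanish on the pattern form a submodule of $\mathbb F[D,D^{-1}]^k$, where $D$ is the shift. This module is finitely generated. Its generators, called *checks*, give constraints
$$
g^j_0(Y_s)+\cdots+g^j_{\ell_j}(Y_{s+\ell_j})=0\qquad(s\in\mathbb Z),
$$
and these define the subspace.

Choose generators minimizing $\sum_j(\ell_j+1)$. Their last terms $g^j_{\ell_j}$ are then linearly independent. Otherwise we could align the ends of the dependent checks and replace the longest by a shorter combination, or delete it. The first terms $g^j_0$ are independent for the same reason.

Call the constraint for a given $j$ and $s$ an *instance*. It starts at $s$, ends at $s+\ell_j$, and has span $\ell_j$. By independence of the first and last terms, a word satisfying all instances inside its window can be extended by one cell in either direction. So each window is uniformly distributed on the solutions of the instances it contains. Counting extensions gives
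$$
h_\mu(L)=k-\#\{j:\ell_j<L\},\qquad e_L=\#\{j:\ell_j\ge L\}. \tag{S3}
$$

An instance with start $s$ and end $f$ is *open* at time $t$ if $s<t\le f$. Its *partial sum* at time $t$ consists of its terms on cells before $t$.

**Lemma.** *Let $t\le t'$. Consider the instances that start before $t$ and end at or after $t'$. Their partial sums at time $t'$ are jointly uniform and independent of $Y_{t:t'}$.*

*Proof.* All these variables are linear functions of a uniform vector. If the claim fails, some nontrivial combination of the partial sums equals a linear function of $Y_{t:t'}$. Their difference vanishes on the pattern and is supported before $t'$. It is therefore a combination of instances that end before $t'$.

Complete each partial sum to its full instance and subtract that combination. The result is a combination of distinct instances, supported on cells $\ge t$, in which some instance starts before $t$. But the first terms at the earliest start cannot cancel. This is a contradiction. ∎

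*Masking.* Let $Y'$ be a two-sided sample of the output pattern, independent of $Y$. We track all output instances and those input instances that start at times $\ge0$.

A *pairing* is a partial one-to-one matching of tracked input instances $[s,f]$ with output instances $[s',f']$, such that each pair satisfies
$$
s\le s'<f\le f' .
$$
The state $X_t$ has one register for the partial sum of each open tracked instance, with one exception. While both members of a pair are open, it stores only the sum of their two partial sums. Call an open tracked input instance *exposed* if it has a register to itself. Initially only output instances are open, so $X_0$ is independent of the input.

These states define a ratchet. When an input instance ends at $t$, its constraint determines its partial sum from $Y_t$. Its partner's partial sum can then be recovered. Since $f\le f'$, the partial sums of all output instances ending at $t$ are thus determined by $(X_t,Y_t)$.

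The ratchet draws $Y'_t$ uniformly subject to those instances, which is the correct conditional distribution given the output past. It then updates the registers using $Y_t$ and $Y'_t$. The output has exactly the required distribution.

*Cost.* There are $k-h_\mu(t+1)$ tracked input instances ending at $t$. Each unpaired one imposes an independent constraint on $Y_t$ given $X_t$. So
$$
\mathrm H[Y_t|X_t]\ \le\ h_\mu(t+1)+\#\{\text{pairs with } f=t\}. \tag{S4}
$$

Next consider the registers of $X_{t+1}$. By the Lemma for $Y$, those containing an input sum are jointly uniform and independent of the entire output. By the Lemma for $Y'$, the output sums of instances that started before $t$ are jointly independent of $Y'_t$. Each remaining register is one field element, belonging to an unpaired output instance of positive span that starts at $t$. Exactly $e'_1$ output instances of positive span start at $t$, and $\mathrm H[Y'_t]=h'_\mu+e'_1$. Thus
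$$
\mathrm H[Y'_t|X_{t+1}]\ \ge\ h'_\mu+\#\{\text{pairs with } s'=t\}. \tag{S5}
$$

Subtracting and summing over the first $t$ steps,
$$
Q_t-t\Delta_\infty\ \le\ \sum_{L\le t}e_L-\#\{\text{pairs with } s'<t\le f\}.
$$
Here $\sum_{L\le t}e_L=\sum_j\min(t,\ell_j)$ is the number of open tracked input instances. Hence
$$
Q_t-t\Delta_\infty\ \le\ \#\{\text{instances exposed at time } t\}. \tag{S6}
$$

*Choosing the pairing.* For each input check $j$, queue its instances in order of their starts $0,1,2,\ldots$. At step $t$, write $t+\lambda_j$ for the end of the instance at the head of queue $j$. Initially $\lambda_j=\ell_j$. At each step, each queue does one of two things.

- It *releases* its head. If $\lambda_j\ge1$, the head is paired with an output instance that starts at $t$ and has span at least $\lambda_j$. If $\lambda_j=0$, the head ends unpaired. In both cases $\lambda_j$ is unchanged at the next step.
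- It *stalls*, which is allowed if $\lambda_j\ge1$. Then $\lambda_j$ decreases by one.

The head always starts at or before $t$, so the pairs are valid. The instances exposed at time $t$ are the unreleased ones that started before $t$. Their number is the total number of stalls so far.

In terms of the current $\lambda_j$, define for $L\ge1$
$$
d_L=\#\{j:\lambda_j\ge L\}-e'_L,\qquad M_L=\max_{K\ge L}d_K .
$$
Both vanish for large $L$, so $M_L\ge0$. Initially $d_L=e_L-e'_L$. The rule is to stall, for each $L$, exactly $M_L-M_{L+1}$ of the queues with $\lambda_j=L$.

There are enough such queues. Indeed, if $M_L>M_{L+1}$ then $M_L=d_L$, and
$$
M_L-M_{L+1}\le d_L-d_{L+1}\le\#\{j:\lambda_j=L\}.
$$
All other queues can release. The number of them with $\lambda_j\ge L$ is $e'_L+d_L-M_L\le e'_L$. Matching those with $\lambda_j\ge1$ to the output checks in decreasing order therefore gives each a sufficient span.

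The step stalls $M_1$ queues in all. It changes $d_L$ only where $M_L>M_{L+1}$, and there it replaces $M_L$ by $M_{L+1}$. If the values at these positions are $r_1>\cdots>r_p>0$, with $r_1=M_1$, they become $r_2,\ldots,r_p,0$. So the multiset of positive $d_L$ loses exactly one copy of its largest member.

The stalls in the first $t$ steps therefore total the $t$ largest values of $(e_L-e'_L)^+$. Equation (S6) gives $Q_t\le\Lambda_t$, and Theorem 1 gives equality.

After finitely many steps there are no stalls, and the same matching of checks can be used forever. Extending that pairing to all integer times gives a steady state. Equations (S4) and (S5) give $q\le\Delta_\infty$, and the IPSL gives equality. This steady state has $\mathcal A$ exposed registers. Every other register contains an output sum, so by the Lemma those registers are jointly independent of the input. Hence $\mathrm I[X_0;\overrightarrow Y]\le\mathcal A$. The Corollary now completes Theorem 2.

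## Decoy Ratchets

Run $n$ independent copies of the given ratchet, and write $\mathbf X_t,\mathbf Y_t,\mathbf Y'_t$ for their variables. Let $\kappa_t$ be the minimum in Eq. (8). Set $K_0=1$ and
$$
K_t=\big\lceil 2^{\,n\kappa_t-2n^{2/3}}\big\rceil,\qquad 1\le t\le N .
$$
Form a list $Z_t$ of length $K_t$. Put $\mathbf X_t$ at a uniformly random position $P_t$, and fill the other positions with fresh independent samples from the distribution of $\mathbf X_t$. Given $P_t$ the entries are IID with that distribution, so $Z_t$ is independent of $P_t$. Call this the *reference process*.

Let $V$ be either $\mathbf Y_t$ or $\mathbf Y'_{t-1}$. Score each entry $z$ by the ratio $\Pr(V|\mathbf X_t=z)/\Pr(V)$. The logarithm of the true entry's score is a sum of $n$ IID terms, with finite variance and mean at least $\kappa_t$. By Chebyshev's inequality, that score exceeds $2^{n\kappa_t-n^{2/3}}$ with probability $1-o(1)$.

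A decoy's score has mean one. By Markov's inequality, the probability that any decoy exceeds this threshold is at most
$$
(K_t-1)\,2^{-n\kappa_t+n^{2/3}}\le2^{-n^{2/3}}.
$$
So the highest score identifies $P_t$ with probability $1-o(1)$, and Fano's inequality gives $\mathrm H[P_t|Z_t,V]=o(n)$. Consequently,
$$
\mathrm H[V|Z_t]=\mathrm H[V|Z_t,P_t]+\mathrm I[V;P_t|Z_t]
=\mathrm H[V|\mathbf X_t]+\log_2K_t+o(n). \tag{S7}
$$

The actual ratchet stores only the list. On reading $\mathbf Y_t$ it selects the highest-scoring entry, applies the original map on each track, and hides the resulting state in a new list. Driven by the same randomness, it agrees with the reference process for $N$ steps, except on an event of probability $\epsilon=o(1)$. This proves the claim about total variation.

Conditioning on the indicator of that event shows that $\mathrm H[V|Z_t]$ differs between the two processes by at most $\epsilon n\log_2|\mathcal Y|+\mathrm H_2(\epsilon)=o(n)$. This bound does not involve the size of the list. By Eq. (S7), step $s$ therefore costs
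$$
nc_s+\log_2K_s-\log_2K_{s+1}+o(n).
$$
The sum over $s<t$ telescopes to $n(Q_t-\kappa_t)+o(n)$. This proves Theorem 3.

*Pattern conversion.* Apply Theorem 3 to the ratchet with state $X_t=(Y_{0:t},Y'_{t:N})$. It records its input and writes out a sample of the target drawn independently in advance. For this ratchet,
$$
\begin{aligned}
c_s&=h_\mu(s+1)-h'_\mu(N-s),\\
\mathrm I[X_t;Y_t]&=h_\mu(1)-h_\mu(t+1),\\
\mathrm I[X_t;Y'_{t-1}]&=h'_\mu(1)-h'_\mu(N-t+1).
\end{aligned}
$$
Substitute these into Eq. (8) and use $h'_\mu(L)\ge h'_\mu$. For every $t\le N$, the limiting cost per track is at most
$$
t\Delta_\infty+\max\Big\{\sum_{L=2}^{t+1}e_L,\ \ e_1-e'_1+\sum_{L=2}^{t}e_L\Big\}. \tag{S8}
$$
Each alternative involves $t$ distinct lengths. The identity $e_L=(e_L-e'_L)^++\min(e_L,e'_L)$ now gives the upper bound in Eq. (9). A first-order Markov pattern's convergence curve vanishes for $L\ge2$, so in that case the bounds coincide.

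For stride $W$, the first term of the regrouped input curve is $\sum_{L\le W}e_L$, and its remaining terms sum to $\sum_{L>W}e_L$. The same holds for the output. The lower bound at $t=1$ and Eq. (S8) give
$$
0\ \le\ \mathcal T_W-\Big(\sum_{L\le W}(e_L-e'_L)\Big)^+\ \le\ \sum_{L>W}e_L .
$$
Letting $W\to\infty$ proves Eq. (10) and completes Theorem 4.

*Prescribed transductions.* For Eq. (11), let $\alpha=\mathrm I[X_0;Y_0]$ and $\beta=\mathrm I[X_1;Y'_0]$ in the given steady state. Then $q=\Delta_1-\alpha+\beta$.

Start with a blank memory. In the first step, draw a state from its steady-state distribution given $Y_0$ and apply the given map. The input is Markov and the ratchet does not anticipate it, so in the steady state $X_0$ is independent of $Y_{1:\infty}$ given $Y_0$. This start therefore reproduces the steady-state joint distribution exactly.

The first step costs $q+\alpha$ and each later step costs $q$. Theorem 3 subtracts $\min(\alpha,\beta)$ from the total, leaving $tq+(\alpha-\beta)^+=tq+(\Delta_1-q)^+$.

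## Costs Beyond Block Entropies

Let the $U_t$ be independent pairs of fair bits. Obtain $V_t$ from $U_t$ by replacing each bit with an erasure mark, independently with probability $\frac12$. Let $A_t$ be a pair of fair bits and $B_t,C_t$ single fair bits, all independent. Define the input and target patterns by
$$
Y_t=(U_t,V_{t-1},U_{t-2}),\qquad Y'_t=(A_t,A_{t-1},B_t,B_{t-2},C_t).
$$
Both have length-$L$ entropy rates $7,5,4,4,\ldots$.

Consider an initially uncorrelated converter on $n$ tracks whose first three outputs are within $\epsilon$ of the target. All symbols now denote $n$-track variables. We omit error terms whose size per track tends to zero with $\epsilon$, uniformly in $n$.

Put $X=X_1$, and let $A$ be the first component of the actual output $Y'_0$. Equation (2), and Eq. (S2) with $L=3$, give
$$
Q_1\ge\mathrm I[X;A],\qquad Q_1\ge\mathrm I[X;Y_1,Y_2].
$$
The variable $A$ reappears in $Y'_1$, which is produced from $(X,Y_1)$. So $\mathrm H[A|X,Y_1]=0$. Write $G=(X,A)$. Since $U_0$ is part of $Y_2$, we obtain
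$$
\mathrm I[G;Y_1]\ge\mathrm H[A|X]\ge2n-Q_1,\qquad \mathrm I[G;U_0|Y_1]\le Q_1. \tag{S9}
$$

Split $Y_1$ into $V_0$ and $R=(U_1,U_{-1})$. The variable $G$ is produced from $Y_0$ and independent randomness, so
$$
\mathrm I[G;R]\le\mathrm I[Y_0;R]=\mathrm I[V_{-1};U_{-1}]=n .
$$

Let $F$ be the set of unerased positions in $V_0$. It is independent of $(G,U_0,R)$ and has the same distribution as its complement $F^c$. The bits of $U_0$ are independent given $R$. Averaging over $F$,
$$
\begin{aligned}
\mathrm I[G;U_0|Y_1]&=\big\langle\,\mathrm I[G;U_{0,F^c}\,|\,U_{0,F},R]\,\big\rangle\\
&\ge\big\langle\,\mathrm I[G;U_{0,F^c}\,|\,R]\,\big\rangle=\mathrm I[G;V_0|R].
\end{aligned}
$$
Together with Eq. (S9), this gives
$$
2n-Q_1\ \le\ \mathrm I[G;R]+\mathrm I[G;V_0|R]\ \le\ n+Q_1 .
$$
Thus $Q_1\ge n/2$. Letting $\epsilon\to0$ gives $Q_1^*\ge\frac12$, which proves the Proposition.
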